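\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gh}{\widehat{g}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Gradient-Variation Regret without Smoothness}
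\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient-variation regret bounds reward a learner when consecutive losses are similar. They underlie noise-adaptive optimization and fast learning in games. With gradient or two-point feedback, existing bounds require smooth losses, and smoothness is commonly regarded as necessary. We show that it can be dropped at an additive cost that is polynomial in the dimension $d$ and polylogarithmic in the horizon $T$. For arbitrary Lipschitz convex losses with gradient variation $V_T$, we obtain regret $O(\sqrt{V_T})+\Ot(d^{7/2})$ from one subgradient per round, and $O(\sqrt{dV_T})+\Ot(d^{9/2})$ from two function values per round. The bounds hold in every norm and need no knowledge of $V_T$. On the Euclidean ball, both leading terms are optimal up to constants, even for linear losses, and an additive term polynomial in $d$ is unavoidable. A second, deterministic algorithm has regret $\Ot(\sqrt{dU_T}+d)$, where $U_T$ measures only the variation of function values. When all players of a general-sum Lipschitz convex game run it, each has regret $O(\log T)$, with no differentiability assumption.
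\end{abstract}

\section{Introduction}

Online Convex Optimization (OCO) is a game of $T$ rounds. In round $t$ the learner picks a point $x_t$ in a convex set $\X\subset\R^d$, pays $f_t(x_t)$ for a convex loss $f_t$, and sees one subgradient of $f_t$ at $x_t$. Its regret against $u\in\X$ is
\[
\Reg_T(u)=\sum_{t=1}^T f_t(x_t)-\sum_{t=1}^T f_t(u).
\]
In two-point Bandit Convex Optimization (BCO), the learner instead picks two points, sees their two values, and pays their average. For Lipschitz losses on the Euclidean ball, the minimax rates are $\sqrt T$ and $\sqrt{dT}$, respectively \citep{zinkevich,duchi,shamir}. One would like to replace $T$ by the \emph{gradient variation}
\begin{equation}\label{eq:VT}
V_T=\sum_{t=2}^T \Lip(f_t-f_{t-1})^2,
\end{equation}
where $\Lip$ is the Lipschitz constant on $\X$. For differentiable losses this is the usual quantity $\sum_t\sup_x\|\nabla f_t(x)-\nabla f_{t-1}(x)\|_*^2$. Bounds of this kind interpolate between stochastic and adversarial environments \citep{sachs,chen} and give fast rates in games \citep{rakhlin,syrgkanis,farina}.

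For smooth losses, \citet{chiang12} proved $O(\sqrt{V_T})$ regret with gradient feedback, and \citet{chiang13} proved $\Ot(d^2\sqrt{V_T})$ with two-point feedback. \citet{yu} improved the latter to $\Ot(d^{3/2}\sqrt{V_T})$. Smoothness is a standing assumption in this literature, including its recent developments \citep{yuzhao}, and \citet{yu} call it essential for first-order methods. The usual reason is that a fixed nonsmooth loss has $V_T=0$ and can still force regret $\Omega(\sqrt T)$ \citep{yang}. The assumption excludes hinge losses, absolute deviations, maxima of linear functions and exact penalties.

That lower bound, however, needs dimension of order $T$. For longer horizons, cutting-plane methods minimize a fixed nonsmooth function at a linear rate. Their cuts are not valid once the loss changes, so they give no regret bound for a drifting sequence. This leaves a basic question: \emph{does gradient-variation learning need smoothness when the horizon exceeds the dimension?}

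We show that it does not, and that the optimal leading term is the same for Lipschitz convex losses as for linear losses. Table~\ref{tab} summarizes the results.

\begin{table}[t]
\centering
\caption{Regret on the Euclidean unit ball for $1$-Lipschitz convex losses, up to constants. $L$ is the smoothness constant, $U_T\le 4V_T$ is the value variation \eqref{eq:UT}, and $\Ot$ hides logarithmic factors. Two-point bounds are for oblivious adversaries, and lower bounds are for $T\ge d^2$.}
\label{tab}
\smallskip
\begin{tabular}{llcc}
\toprule
& Losses & Subgradient & Two-point\\
\midrule
\citet{chiang12} & smooth & $\sqrt{V_T}+L+1$ & \\
\citet{yu} & smooth & & $\Ot\big(d^{3/2}(\sqrt{V_T}+L+1)\big)$\\
\citet{zinkevich,shamir} & Lipschitz & $\sqrt T$ & $\sqrt{dT}$\\
\midrule
Theorem~\ref{thm:main} & Lipschitz & $\sqrt{V_T}+\Ot(d^{7/2})$ & $\sqrt{dV_T}+\Ot(d^{9/2})$\\
Theorem~\ref{thm:value} & Lipschitz & $\Ot(\sqrt{dU_T}+d)$ & \\
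\midrule
Lower bounds (Remark~\ref{rem:lower}) & Lipschitz & $\sqrt{V_T}+\sqrt d$ & $\sqrt{dV_T}+d^{3/2}/\log d$\\
\bottomrule
\end{tabular}
\end{table}

The intuition is that a kink helps the learner as well as hurting it. Where the loss is nearly linear, the last observation predicts the next one, and a short descent step earns back the variance of the gradient estimate. Where it is not, two different tangent planes pass close to the current point. Their maximum is still a lower bound on the loss, and it counts against most of the remaining comparators. The difficulty is to tell kinks from changes in the loss without paying a dimension factor on $V_T$. We do so by accumulating an unbiased measurement of nonlinearity and giving it a small weight.

\paragraph{Contributions.}
\begin{itemize}
\item With one subgradient per round, we obtain regret $O(\sqrt{V_T})+\Ot(d^{7/2})$ for nonsmooth losses, even against adaptive adversaries.
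\item With two-point feedback, the same algorithm obtains $O(\sqrt{dV_T})+\Ot(d^{9/2})$. This removes the smoothness assumption of \citet{yu} and lowers their leading term by a factor of $d$. Against adaptive adversaries the leading term is $d\sqrt{V_T}$.
\item We give a deterministic algorithm whose regret depends only on the variation of function values, with a leading term that is optimal up to a logarithmic factor. Its total squared movement is $O(\log T)$ on every loss sequence.
\item We deduce $O(\log T)$ individual regret in all general-sum Lipschitz convex games. To our knowledge, the best previous guarantee for uncoupled subgradient dynamics in this class was $O(\sqrt T)$.
\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes the setting and reviews where smoothness enters earlier analyses. Section~\ref{sec:method} presents the main algorithm. Section~\ref{sec:value} treats value variation, and Section~\ref{sec:games} treats games. Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

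\section{Preliminaries}\label{sec:prelim}

\subsection{Notations and Assumptions}

\paragraph{Notation.}
We write $\|\cdot\|$ for a given norm on $\R^d$, $\|\cdot\|_*$ for its dual, $|\cdot|$ for the Euclidean norm, and $\eb_1,\dots,\eb_d$ for the standard basis. Lipschitz constants, including those in \eqref{eq:VT}, refer to $\|\cdot\|$. The Bregman divergence of $h$ is $\D_h(z,z')=h(z)-h(z')-\ip{\nabla h(z')}{z-z'}$. Logarithms are natural, $T\ge3$, and $O(\cdot)$ hides only universal constants.

\begin{Assumption}[Domain]\label{ass:domain}
The set $\X$ is compact and convex with nonempty interior. There is a known continuous $\psi:\X\to[0,R^2]$ that is $1$-strongly convex with respect to $\|\cdot\|$.
\end{Assumption}

\begin{Assumption}[Lipschitzness]\label{ass:lip}
Each $f_t$ is convex and $G$-Lipschitz on $\X$, and each observed subgradient has dual norm at most $G$.
\end{Assumption}

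For a subset of the Euclidean ball of radius $R$, take $\psi(x)=|x|^2/2$. An \emph{oblivious} adversary fixes the losses in advance. An \emph{adaptive} adversary chooses $f_t$ from the history before round $t$. We treat both kinds of feedback together by setting
\[
m=1\ \text{ for subgradient feedback},\qquad m=d\ \text{ for two-point feedback}.
\]
We write $\loss_t$ for the learner's payment, so that $\Reg_T(u)=\sum_t(\loss_t-f_t(u))$ in both cases.

\subsection{A Review of the Role of Smoothness}

The regret of optimistic gradient descent is governed by $\sum_t\|\nabla f_t(x_t)-\nabla f_{t-1}(x_{t-1})\|_*^2$. Each difference splits as
\[
\big(\nabla f_t(x_t)-\nabla f_{t-1}(x_t)\big)+\big(\nabla f_{t-1}(x_t)-\nabla f_{t-1}(x_{t-1})\big).
\]
The first part gives $V_T$. Smoothness bounds the second by the movement of the iterates, which a negative term in the regret then cancels. \citet{yan} cancel it against the Bregman divergence of the loss instead, again using smoothness. For $f_t(x)=|x|$ on the line, the second part has size $2$ whenever the iterates cross the origin, however short the step.

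Known ways around this either weaken the bound or strengthen the feedback. The bounds of \citet{holder} for H\"older gradients contain a power of $T$, which is $\sqrt T$ for Lipschitz losses. Implicit updates handle nonsmooth losses but use the entire previous loss function \citep{chen}. For offline stochastic optimization, \citet{marsden} give noise-adaptive cutting-plane methods under isotropic noise.

\section{Our Method}\label{sec:method}

After rescaling the norm and the losses, we may assume $G=R=1$. The parameters are
\begin{equation}\label{eq:params}
\beta=d\log T,\quad \ell=\beta^{-1/2},\quad \nu=10^{-5},\quad K=\lceil\beta/\nu\rceil,\quad
\rho=\frac{\nu}{800dK},\quad \lambda_0=\frac{\rho}{64md\ell}.
\end{equation}
The algorithm keeps a step size $\lambda\le\lambda_0$, from which it derives
\begin{equation}\label{eq:rates}
\gamma=16\lambda m^2,\qquad \frac1{\eta_k}=\frac{48}{\lambda}\Big(2-\frac kK\Big)\quad(0\le k\le K).
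\end{equation}
Time is divided into \emph{phases}, and each phase into at most $K$ \emph{epochs}. Across epochs we run exponential weights with a log-concave density on $\X$. Within an epoch we run gradient descent near the mean of that density. A fair coin decides whether each round is a probing round (Section~\ref{sec:probe}) or a descent round (Section~\ref{sec:descent}).

\subsection{Measuring Nonlinearity}\label{sec:probe}

Let $\mu$ and $\Sigma$ be the mean and covariance of the current density. Throughout the epoch we use the \emph{local coordinates} $x=\mu+\Sigma^{1/2}y$. We write $\Y$ for the domain and $F_t$ for the loss in these coordinates. By Lemma~\ref{lem:lc} in Appendix~\ref{app:tech}, $\Y$ contains the Euclidean ball of radius $1/e$, and $F_t$ is $\ell$-Lipschitz for the Euclidean norm. The center $w_t$ of every round will satisfy $|w_t|<1/4$, so the cube $w_t+[-\rho,\rho]^d$ lies in the interior of $\Y$.

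To \emph{probe} a function $F$ at $w$, draw $\zeta$ uniformly from $[-\rho,\rho]^d$. Let $s\in\{\pm1\}^d$ be its sign vector, and let $\zeta^{(i)}$ be $\zeta$ with coordinate $i$ set to zero.
\begin{itemize}
\item With subgradient feedback, play $w+\zeta$. Set $P=I$ and $o=\nabla F(w+\zeta)$, which exists almost surely.
\item With two-point feedback, draw $i$ uniformly from $\{1,\dots,d\}$, and play $w+\zeta^{(i)}$ and $w+\zeta^{(i)}+s_i\rho\eb_i$. Set $P=\eb_i\eb_i^\top$ and
\[
o=\frac{s_i}{\rho}\Big(F(w+\zeta^{(i)}+s_i\rho\eb_i)-F(w+\zeta^{(i)})\Big)\eb_i .
\]
\end{itemize}
The quantities that a probe estimates are
\begin{equation}\label{eq:tau}
\bar g=\E[\nabla F(w+\zeta)],\qquad a_j=\E[s_j\nabla F(w+\zeta)],\qquad \tau=\sum_{j=1}^d\ip{a_j}{\eb_j}.
\end{equation}
The number $\tau$ takes the place of a smoothness constant: it bounds every error caused by nonlinearity. The vectors $a_j$ supply the matching benefit.

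\begin{Lemma}\label{lem:probe}
Let $F$ be convex and $\ell$-Lipschitz on $\Y$ for the Euclidean norm, let $|w|<1/4$, and let $g\in\partial F(w)$. Then $\tau\ge0$ and the following hold.
\begin{enumerate}
\item[(i)] $Po=o$, $|o|\le\ell$, $\|o\|_1\le\ell d/m$, $\E[mo]=\bar g$, and $\E[ms_jo]=a_j$.
\item[(ii)] The expected payment of the probe is at most $F(w)+2\rho\tau$.
\item[(iii)] $\E|o-Pg|\le 2d\tau/m$.
\item[(iv)] If $\|z\|_1,\|z'\|_1,\|v\|_1\le\rho/2$, $h\in\partial F(w+z)$ and $h'\in\partial F(w+z')$, then $\ip{h-h'}{v}\le8\rho\tau$.
\item[(v)] For every $y\in\Y$,
\[
F(w)-F(y)\le\ip{\bar g}{w-y}-\max_j|\ip{a_j}{y-w}|+2\rho\tau .
\]
\end{enumerate}
\end{Lemma}

We add a subscript $t$ for the quantities associated with $F_t$ and $w_t$. In descent rounds, $o_t$, $P_t$ and $s_t$ are zero. Let $\E_t$ be the expectation over the learner's randomness in round $t$, given the past and $f_t$. The estimator $\gh_t=2m\,o_t$ then satisfies
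\begin{equation}\label{eq:unbiased}
\E_t[\gh_t]=\bar g_t,\qquad \E_t[s_{t,j}\gh_t]=a_{t,j},\qquad \lambda\|\gh_t\|_1\le\rho/32 .
\end{equation}

\subsection{Exploiting Slow Variation}\label{sec:descent}

The second moment of $\gh_t$ need not be small even when $V_T=0$. We cancel it by stepping against the previous observation. The idea of paying for variance with a bias toward what just did well comes from multi-armed bandits \citep{bllw}, where \citet{mzhang} showed that it gives squared path-length bounds.

In the first round of an epoch, read $o_{t-1}$ and $\gh_{t-1}$ as zero. A \emph{descent} round proceeds as follows.
\begin{itemize}
\item With subgradient feedback, play $w_t-\gamma o_{t-1}$, observe a subgradient $h$ of $F_t$, and set $\Delta_t=-\gamma\ip{h}{o_{t-1}}$.
\item With two-point feedback, play $w_t$ and $w_t-2\gamma o_{t-1}$, and set $\Delta_t=\frac12\big(F_t(w_t-2\gamma o_{t-1})-F_t(w_t)\big)$.
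\end{itemize}
These points are feasible because $2\gamma\|o_{t-1}\|_1\le\rho/2$. In both cases $\loss_t\le F_t(w_t)+\Delta_t$. The \emph{charge} of the round is the amount by which the step falls short of the gain we need:
\begin{equation}\label{eq:charge}
c_t=\max\Big\{0,\ \Delta_t+\frac\gamma2|o_{t-1}|^2\Big\}.
\end{equation}
Probing rounds have $c_t=0$. The learner observes the charges, and will use them to tune $\lambda$.

For the analysis, fix $g_t\in\partial F_t(w_t)$ before the learner's draws in round $t$. Let $g_t^+\in\partial F_{t+1}(w_t)$, in the coordinates of round $t$, and put
\begin{equation}\label{eq:vt}
v_t=|P_t(g_t^+-g_t)|^2\quad(t<T),\qquad v_T=0.
\end{equation}
Both subgradients are taken at the same point, so $v_t$ reflects only the change of the loss.

\begin{Lemma}\label{lem:charge}
In every round, $c_t\le\nu/\lambda$ and
\[
\E_t[\loss_t]\le F_t(w_t)+\rho\tau_t+\E_t[c_t]-\lambda|\gh_{t-1}|^2 .
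\]
There are also $b_t\ge0$ with $\E_t[b_t]\le9\rho\tau_t$ such that, summing over the rounds of any epoch,
\[
\sum_t c_t\le 8\lambda m^2\sum_t v_t+\sum_t b_t .
\]
\end{Lemma}

\subsection{Overall Algorithm and Regret Guarantee}

Within an epoch we accumulate
\begin{equation}\label{eq:accumulate}
X=\lambda^2\sum_t|\gh_t|^2,\qquad A_j(y)=\sum_t s_{t,j}\ip{\gh_t}{y-w_t}\quad(1\le j\le d).
\end{equation}
The epoch is \emph{complete} after the first round $t$ at which
\begin{equation}\label{eq:stop}
\text{(a)}\quad |w_{t+1}|^2+X\ge\frac1{16}\qquad\text{or}\qquad
\text{(b)}\quad\sum_{j=1}^d|\nabla A_j|\ge\frac{768\,dK}{\lambda}.
\end{equation}
With $w$ the final center, the surrogate loss of epoch $k$ is the convex function
\begin{equation}\label{eq:surrogate}
L_k(y)=-\frac{\ip wy}{\lambda}+\frac1{dK}\sum_{j=1}^d|A_j(y)| .
\end{equation}
Algorithm~\ref{alg:main} puts these pieces together.

\begin{algorithm}[t]
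\caption{Gradient-variation learning for nonsmooth losses (stopped after $T$ rounds)}
\label{alg:main}
\begin{algorithmic}[1]
\State Set $\lambda=\lambda_0$.
\Loop\Comment{one phase}
\State Let $p_1\propto e^{-\beta\psi}$ on $\X$.
\For{$k=1,\dots,K$}\Comment{one epoch}
\State Pass to the local coordinates of $p_k$. Reset the center, $X$ and all $A_j$ to zero.
\Repeat
\State Toss a fair coin, and play a probing round or a descent round at $w_t$.
\State Set $w_{t+1}=w_t-\lambda\gh_t$ and update \eqref{eq:accumulate}.
\If{the charges of this phase total at least $K/(256\lambda)$}
\State The phase \emph{fails}: halve $\lambda$ and start a new phase.
\EndIf
\Until{\eqref{eq:stop} holds}
\State Set $p_{k+1}\propto p_k\exp(-\eta_kL_k)$, viewing $L_k$ as a function on $\X$.
\EndFor
\State The phase \emph{succeeds}: keep $\lambda$.
\EndLoop
\end{algorithmic}
\end{algorithm}

Every complete epoch earns a gain of order $1/\lambda$. In case (a), the gain comes from the descent rounds and from the inner step size exceeding the outer one. In case (b), the penalty in \eqref{eq:surrogate} removes a constant fraction of the mass of $p_k$.

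\begin{Lemma}\label{lem:epoch}
Let $q$ be a fixed bounded density on $\X$, and let $D_k=\KL(q\|p_k)$. If epoch $k$ is interrupted, define $p_{k+1}$ by the same update. Conditionally on the history before the epoch, and summing over its rounds,
\[
\E\sum_t\big(\loss_t-\E_{x\sim q}f_t(x)\big)\le
\E\bigg[\frac{D_k-D_{k+1}}{\eta_k}+\frac{2D_k+5}{K\lambda}+\frac{4\nu}{\lambda}+\sum_tc_t-\frac{\one\{\text{complete}\}}{64\lambda}\bigg].
\]
\end{Lemma}

The term $2D_k/(K\lambda)$ is the noise of the penalty, which is large for comparators far from the bulk of $p_k$. The increasing rates $\eta_k$ cancel it. After $K$ complete epochs, the gains pay for a restart. Increasing rates and restarts on negative regret are devices of \citet{bel}; see also \citet{lee}. Shrinking a sampling distribution according to estimated curvature is familiar from one-point BCO \citep{fokkema}.

\begin{Theorem}\label{thm:main}
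Under Assumptions~\ref{ass:domain} and~\ref{ass:lip}, Algorithm~\ref{alg:main} satisfies the following for every fixed $u\in\X$, without knowing $V_T$.
\begin{enumerate}
\item[(i)] With subgradient feedback and an adaptive adversary,
\[
\E[\Reg_T(u)]\le O\Big(R\sqrt{\E V_T}+GR\,d^{7/2}\log^{3/2}T\Big).
\]
\item[(ii)] With two-point feedback and an oblivious adversary,
\[
\E[\Reg_T(u)]\le O\Big(R\sqrt{d\,V_T}+GR\,d^{9/2}\log^{3/2}T\Big).
\]
Against an adaptive adversary, the same bound holds with leading term $Rd\sqrt{\E V_T}$.
\end{enumerate}
\end{Theorem}

The proof is in Appendix~\ref{app:main}. The leading terms contain no logarithm and no Lipschitz constant. For smooth Euclidean losses with small $V_T$, the bound of \citet{yu} remains better because its additive term is smaller.

\begin{Remark}[Tightness]\label{rem:lower}
Consider the Euclidean unit ball with $G=1$. The standard lower bounds $\Omega(\sqrt T)$ and $\Omega(\sqrt{dT})$ use linear losses; see \citet{duchi} for the latter. Rescaling these losses shows that the leading terms $\sqrt{V_T}$ and $\sqrt{dV_T}$ cannot be improved. When $V_T=0$, expected regret $\varepsilon T/2$ yields an $\varepsilon$-optimal average point with probability $1/2$. At $\varepsilon\asymp d^{-1/2}$ this requires $\Omega(d)$ subgradients \citep{braun} or $\Omega(d^2/\log d)$ values \citep{hzhang}. For $T\ge d^2$, additive terms of $\Omega(\sqrt d)$ and $\Omega(d^{3/2}/\log d)$ are therefore necessary.
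\end{Remark}

\subsection{Implications for Stochastic Environments}

The proof measures variation only at the centers $w_t$. It therefore covers random losses whose kinks differ from sample to sample, such as hinge losses. Suppose that the $f_t$ are independent, and fix jointly measurable subgradients $\nabla f_t(x)\in\partial f_t(x)$. As in \citet{sachs}, let
\[
\sigma_t^2=\sup_x\E\|\nabla f_t(x)-\E\nabla f_t(x)\|_*^2,\qquad
\varsigma_t^2=\sup_x\|\E\nabla f_t(x)-\E\nabla f_{t-1}(x)\|_*^2,
\]
where the suprema are over the interior of $\X$ and $\varsigma_1=0$.

\begin{Corollary}\label{cor:sea}
In this setting, under Assumptions~\ref{ass:domain} and~\ref{ass:lip}, Algorithm~\ref{alg:main} satisfies
\[
\E[\Reg_T(u)]\le O\bigg(R\sqrt{m\textstyle\sum_t(\sigma_t^2+\varsigma_t^2)}+GR\,m\,d^{7/2}\log^{3/2}T\bigg).
\]
\end{Corollary}

The expected losses need not be smooth. For i.i.d.\ losses, the average played point has expected excess risk $O(\sigma_1R\sqrt{m/T})+\Ot(GR\,m\,d^{7/2}/T)$.

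\section{Variation of Function Values}\label{sec:value}

A slowly moving kink has large gradient variation. For $f_t(x)=|x-\alpha_t|$ with $\alpha_t\ne\alpha_{t-1}$ inside the domain, every term of $V_T$ equals $4$. This is typical in nonsmooth games, so we also consider the \emph{value variation}
\begin{equation}\label{eq:UT}
U_T=\sum_{t=2}^T\osc(f_t-f_{t-1})^2,\qquad \osc(h)=\max_\X h-\min_\X h .
\end{equation}
From here on the norm is Euclidean and $\X$ lies in the ball of radius $R$. Then $U_T\le4R^2V_T$, and in the example $U_T\le4\sum_t(\alpha_t-\alpha_{t-1})^2$.

Normalize $G=R=1$. In this section $g_t$ is the subgradient observed at $x_t$. Let $r_t(x)=\ip{g_t}{x_t-x}$ be the linearized regret, with $r_0=0$. The learner plays the point $x_t$ given by
\begin{equation}\label{eq:lifted}
(\lambda_t,x_t)=\mathop{\arg\max}_{0<\lambda\le1/16,\ x\in\X}\bigg\{\lambda\Big(\sum_{s<t}r_s(x)+r_{t-1}(x)\Big)-\lambda^2\sum_{s<t}\big(r_s(x)-r_{s-1}(x)\big)^2-\Psi(\lambda,x)\bigg\},
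\end{equation}
where
\[
\Psi(\lambda,x)=\lambda^2(1+|x|^2)+d\Big(4\log\frac1\lambda+\frac{|x|^2}2\Big).
\]
In the variables $(\lambda,\lambda x)$ this is a convex program of dimension $d+1$, and its data take $O(d^2)$ memory. The lifting comes from \citet{farina}, and the quadratic correction from Online Newton Step and MetaGrad \citep{hak,metagrad}.

The new step is to bound the correction without smoothness. We have $r_t(u)=f_t(x_t)-f_t(u)+B_t$, where $B_t\ge0$ is the linearization gap. A kink can make $B_t$ jump. But $B_t$ is bounded, so $(B_t-B_{t-1})^2=O(B_t+B_{t-1})$, and the true regret is smaller than the linearized regret by exactly $\sum_tB_t$. This is the negative term used by \citet{yan}. Since we need it only in the direction of the comparator, no bound on curvature is required.

\begin{Theorem}\label{thm:value}
Let $\X$ be a compact convex subset of the Euclidean ball of radius $R$, and let Assumption~\ref{ass:lip} hold. For every loss sequence and every $T\ge3$, the rule \eqref{eq:lifted} satisfies
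\[
\max_{u\in\X}\Reg_T(u)\le O\Big(\sqrt{d\,U_T\log T}+GR\,d\log T\Big),
\qquad
\sum_{t=2}^T|x_t-x_{t-1}|^2\le O(R^2\log T).
\]
\end{Theorem}

The rule uses neither $T$ nor $U_T$. The proof is in Appendix~\ref{app:value}.

\begin{Remark}[The factor $\sqrt d$ is necessary]
Let $\X=[-d^{-1/2},d^{-1/2}]^d$, let $0<\alpha\le1$, and let $d$ divide $T$. Take $f_t(x)=\alpha\epsilon_tx_{i_t}$, where $i_t$ cycles through the coordinates and the $\epsilon_t$ are independent signs. Any learner has expected loss zero. By Khintchine's inequality, the best point has expected loss $-\Omega(\alpha\sqrt T)$. Since $U_T\le16\alpha^2T/d$, the regret is $\Omega(\sqrt{dU_T})$, even if each loss is revealed in full.
\end{Remark}

\section{Extension to Nonsmooth Games}\label{sec:games}

Consider $n$ players. Player $i$ chooses $x^i$ from a compact convex subset $\X_i$ of the radius-$R$ ball in $\R^{d_i}$. Its cost $C_i(x^1,\dots,x^n)$ is convex in $x^i$ and $G$-Lipschitz in the Euclidean norm of the joint action. In round $t$ the player faces the loss $C_i(\cdot,x_t^{-i})$. It observes only one subgradient of this loss at $x_t^i$, of norm at most $G$.

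For smooth costs, \citet{farina} obtained $O(\log T)$ individual regret. For finite games with full feedback, polylogarithmic regret is due to \citet{dfg}, and constant regret is now known \citep{abbadi}. Applying the finite-game results to a discretization would require the expected cost of exponentially many actions in each round. Theorem~\ref{thm:value} needs neither smoothness nor discretization. Every player moves little, so Lipschitzness alone makes the value variation small.

\begin{Theorem}\label{thm:games}
If every player follows \eqref{eq:lifted}, then for every $T\ge3$ the regret of player $i$ is
\[
O\Big(GR\big(d_i+\sqrt{n\,d_i}\big)\log T\Big).
\]
If the other players deviate arbitrarily, the regret of player $i$ is $O\big(GR\sqrt{d_iT\log T}\big)$.
\end{Theorem}

The empirical distribution of play is thus an $O(\log T/T)$-approximate coarse correlated equilibrium, for fixed game parameters. In a two-player zero-sum convex-concave game, the average actions have duality gap $O(GR(d_1+d_2)\log T/T)$. By Remark~\ref{rem:lower}, a polynomial dependence on the dimension is necessary even with one player.

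\section{Conclusion}\label{sec:conclusion}

Gradient-variation regret does not require smoothness. With subgradient or two-point feedback, Lipschitz convex losses admit the same optimal leading terms as linear losses, at an additive cost of $\mathrm{poly}(d,\log T)$. Logarithmic regret in convex games does not require smoothness either.

Some questions remain. The additive terms in Theorem~\ref{thm:main} exceed the lower bounds by about $d^3$, and we have not optimized the constants. Algorithm~\ref{alg:main} uses exact moments of log-concave densities, and we have not analyzed a sampling-based implementation. Dynamic regret for nonsmooth losses and a bandit version of Theorem~\ref{thm:games} are natural next steps.

\appendix

\section{Properties of the Probe}

\begin{proof}[Proof of Lemma~\ref{lem:probe}]
Let $\phi(z)=F(w+z)-F(w)-\ip gz$. This function is convex and nonnegative, with $\phi(0)=0$. Put $\kappa_i=\ip{a_i}{\eb_i}=\E[s_i\partial_i\phi(\zeta)]$, so that $\tau=\sum_i\kappa_i$.

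Condition on $\zeta^{(i)}$ and $|\zeta_i|$. The conditional mean of $s_i\partial_i\phi(\zeta)$ is
\[
\tfrac12\big(\partial_i\phi(\zeta^{(i)}+|\zeta_i|\eb_i)-\partial_i\phi(\zeta^{(i)}-|\zeta_i|\eb_i)\big)\ge0 .
\]
Hence $\kappa_i\ge0$ and $\E[\zeta_i\partial_i\phi(\zeta)]\le\rho\kappa_i$. Let $\omega(z)=\ip{\nabla\phi(z)}z-\phi(z)$, which is nonnegative by convexity. Summing over $i$ gives
\begin{equation}\label{eq:phi}
\E\phi(\zeta)+\E\omega(\zeta)\le\rho\tau .
\end{equation}
Jensen's inequality gives $\E\phi(\zeta^{(i)})\le\E\phi(\zeta)\le\rho\tau$. Integrating along coordinate $i$,
\begin{equation}\label{eq:face}
\E\phi(\zeta^{(i)}+s_i\rho\eb_i)=\E\phi(\zeta^{(i)})+\rho\kappa_i\le2\rho\tau .
\end{equation}

(i) With two-point feedback, $o$ is the conditional expectation of $P\nabla F(w+\zeta)$ given $i$, $\zeta^{(i)}$ and $s$. In both models $P$ is independent of $\zeta$ and $\E[mP]=I$. This gives the two expectations. The norm bounds hold because $F$ is $\ell$-Lipschitz and $o$ has at most $d/m$ nonzero entries.

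(ii) Each played point has mean $w$. The claim follows from \eqref{eq:phi} and \eqref{eq:face}.

(iii) The total variation of a nonnegative convex function on an interval is at most the sum of its endpoint values. By \eqref{eq:face},
\[
\E|\partial_i\phi(\zeta)|\le\frac1{2\rho}\E\big[\phi(\zeta^{(i)}+\rho\eb_i)+\phi(\zeta^{(i)}-\rho\eb_i)\big]\le2\tau .
\]
In both models $\E|o-Pg|\le\frac1m\sum_i\E|\partial_i\phi(\zeta)|$.

(iv) Jensen's inequality and \eqref{eq:face} give $\phi(\rho\eb_i)+\phi(-\rho\eb_i)\le4\rho\tau$. So $\phi\le4\rho\tau$ on the $\ell_1$-ball of radius $\rho$. Therefore $\ip{h-g}v\le\phi(z+v)-\phi(z)\le4\rho\tau$. In the same way $\ip{h'-g}{-v}\le4\rho\tau$. Add the two bounds.

(v) The tangent plane at $w+\zeta$ gives
\[
F(y)-F(w)\ge\ip{\nabla F(w+\zeta)}{y-w}-\omega(\zeta).
\]
Multiply by $1\pm s_j$, which lies in $[0,2]$ and has mean one. Taking expectations and using \eqref{eq:phi} gives $F(y)-F(w)\ge\ip{\bar g\pm a_j}{y-w}-2\rho\tau$.
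\end{proof}

\section{Omitted Proofs in Section~\ref{sec:method}}

Whether round $t$ belongs to a given epoch or phase is determined before that round, and there are at most $T$ rounds. We may therefore apply $\E_t$ term by term inside expected sums over epochs and phases.

\subsection{Proof of Lemma~\ref{lem:charge}}

We have $\Delta_t\le\gamma\ell^2$ and $\lambda m\ell\le\rho/64$. Hence $\lambda c_t\le24(\lambda m\ell)^2\le\nu$.

A descent round pays at most $F_t(w_t)+c_t-\frac\gamma2|o_{t-1}|^2$. A probing round pays at most $F_t(w_t)+2\rho\tau_t$ in expectation. Averaging the two and using $\frac\gamma4|o_{t-1}|^2=\lambda|\gh_{t-1}|^2$ gives the bound on $\E_t[\loss_t]$.

For the last claim, the charge of the first round of an epoch is zero. Consider a later descent round, and write $o=o_{t-1}$ and $P=P_{t-1}$. By convexity, $\Delta_t\le-\gamma\ip ho$ for a subgradient $h$ of $F_t$ at $w_t-\gamma o$ or at $w_t-2\gamma o$. The vector $g^+_{t-1}$ is a subgradient of $F_t$ at $w_{t-1}$. All these points are within $\ell_1$-distance $\rho/2$ of $w_t$. Lemma~\ref{lem:probe}(iv) with $v=-\gamma o$ gives
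\[
\Delta_t\le-\gamma\ip{g^+_{t-1}}o+8\rho\tau_t .
\]
Since $Po=o$ and $|o|\le\ell$,
\begin{align*}
-\ip{g^+_{t-1}}o&=-|o|^2+\ip{o-Pg_{t-1}}o+\ip{P(g_{t-1}-g^+_{t-1})}o\\
&\le-\tfrac12|o|^2+\ell|o-Pg_{t-1}|+\tfrac12v_{t-1}.
\end{align*}
Thus $c_t\le\frac\gamma2v_{t-1}+\gamma\ell|o_{t-1}-P_{t-1}g_{t-1}|+8\rho\tau_t$. Summing over the epoch proves the claim with
\[
b_t=8\rho\tau_t+\gamma\ell|o_t-P_tg_t| .
\]
A probe occurs with probability $1/2$, so Lemma~\ref{lem:probe}(iii) gives $\E_t[b_t]\le(8\rho+16\lambda md\ell)\tau_t\le9\rho\tau_t$.\qed

\subsection{Proof of Lemma~\ref{lem:epoch}}

We work in the local coordinates of $p_k$. All sums are over the epoch, and $\E$ is conditional on the earlier history. We write $\E_q$ for integration over $y\sim q$.

Condition \eqref{eq:stop} is false before the last round. By \eqref{eq:unbiased}, the final values satisfy
\begin{equation}\label{eq:final}
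|w|\le1,\qquad X\le1,\qquad\sum_j|\nabla A_j|\le\frac{769\,dK}\lambda .
\end{equation}
The constant terms of the $A_j$ are bounded as well. By Lemma~\ref{lem:lc}(iv) and induction on $k$, each $D_k$ is then bounded by a deterministic constant, so all expectations below are finite.

\paragraph{Total nonlinearity.}
By \eqref{eq:tau}, \eqref{eq:unbiased} and \eqref{eq:final},
\begin{equation}\label{eq:totaltau}
\rho\,\E\sum_t\tau_t=\rho\,\E\sum_j\ip{\nabla A_j}{\eb_j}\le\frac{769\,\rho dK}\lambda\le\frac\nu\lambda .
\end{equation}

\paragraph{Noise in the penalty.}
Write $A_j(y)=\sum_t\ip{a_{t,j}}{y-w_t}+\ip{n_j}y-n_j'$, where
\[
n_j=\sum_t(s_{t,j}\gh_t-a_{t,j}),\qquad n_j'=\sum_t\ip{s_{t,j}\gh_t-a_{t,j}}{w_t}.
\]
These are sums of martingale differences. So $\E|n_j|^2$ and $\E|n_j'|^2$ are at most $\E\sum_t|\gh_t|^2\le\lambda^{-2}$. The value $D_k$ is known at the start of the epoch, and Lemma~\ref{lem:lc}(iv) gives
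\[
\E\,\E_q|\ip{n_j}y-n_j'|\le\frac{2(D_k+2)+1}\lambda .
\]
Let $\pi=\frac1{dK}\sum_j|A_j|$. Since $K\ge1$, we obtain
\begin{equation}\label{eq:penalty}
\E\,\E_q\pi(y)\le\E\sum_t\E_q\max_j|\ip{a_{t,j}}{y-w_t}|+\frac{2D_k+5}{K\lambda}.
\end{equation}

\paragraph{Inner updates.}
Since $w=-\lambda\sum_t\gh_t$, we have $L_k(y)=\sum_t\ip{\gh_t}y+\pi(y)$. Expanding $|w_{t+1}|^2$ gives
\[
\sum_t\ip{\gh_t}{w_t}=\frac{X-|w|^2}{2\lambda}.
\]
The sum $\sum_t|\gh_{t-1}|^2$ misses only the last estimator of the epoch, so $\lambda\sum_t|\gh_{t-1}|^2\ge(X-\nu)/\lambda$. Now combine Lemma~\ref{lem:charge}, Lemma~\ref{lem:probe}(v), \eqref{eq:unbiased} and \eqref{eq:penalty}. The terms in $\tau_t$ add up to $3\rho\sum_t\tau_t$, which \eqref{eq:totaltau} bounds. The result is
\begin{equation}\label{eq:inner}
\E\sum_t(\loss_t-\E_qF_t)\le\E\bigg[-\E_qL_k-\frac{|w|^2+X}{2\lambda}+\sum_tc_t\bigg]+\frac{2D_k+5}{K\lambda}+\frac{4\nu}\lambda .
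\end{equation}

\paragraph{Outer update.}
Let $Z=\E_{p_k}e^{-\eta_kL_k}$. By the definition of $p_{k+1}$,
\begin{equation}\label{eq:kl}
-\E_qL_k=\frac{D_k-D_{k+1}+\log Z}{\eta_k}.
\end{equation}
By Cauchy--Schwarz, $Z^2\le\E_{p_k}e^{2\eta_k\ip wy/\lambda}\cdot\E_{p_k}e^{-2\eta_k\pi}$. Recall that $\lambda/96\le\eta_k\le\lambda/48$. Lemma~\ref{lem:lc}(iii) bounds the first factor by $\exp(24\eta_k^2|w|^2/\lambda^2)$.

The second factor is always at most $1$. Suppose that (b) holds, so that $\alpha=\frac{\eta_k}{dK}\sum_j|\nabla A_j|\ge8$. Discard the constant $A_j$, which can only decrease $\pi$. What remains of $\eta_k\pi$ is a convex combination of functions $\alpha|\ip{\theta_j}y-\xi_j|$ with $|\theta_j|=1$. By Jensen's inequality and Lemma~\ref{lem:lc}(iii), the second factor is at most $1/8\le e^{-2}$. Consequently
\[
\frac{\log Z}{\eta_k}\le\frac{|w|^2}{4\lambda}-\frac{48}\lambda\one\{\text{(b) holds}\}.
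\]
Insert this and \eqref{eq:kl} into \eqref{eq:inner}. The lemma follows because
\[
\frac{|w|^2+X}{4\lambda}+\frac{48}\lambda\one\{\text{(b) holds}\}\ge\frac{\one\{\text{complete}\}}{64\lambda}.
\]
\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $q$ be uniform on $(1-1/T)u+\X/T$. Since $0\le\psi\le1$, we have $D_1\le d\log T+\beta=2\beta$. Strong convexity of $\psi$ at a midpoint shows that $\X$ has diameter at most $\sqrt8$. Hence $\sum_t\E_qf_t\le\sum_tf_t(u)+3$, and it suffices to bound the regret against $q$.

\paragraph{One phase.}
Call $M=K/\lambda$ the \emph{size} of a phase. By \eqref{eq:rates}, $1/\eta_{k-1}-1/\eta_k=48/(K\lambda)$. Therefore
\[
\sum_k\bigg(\frac{D_k-D_{k+1}}{\eta_k}+\frac{2D_k}{K\lambda}\bigg)\le\sum_k\bigg(\frac{D_k}{\eta_{k-1}}-\frac{D_{k+1}}{\eta_k}\bigg)\le\frac{D_1}{\eta_0}\le\frac{192\beta}\lambda .
\]
By the failure rule and Lemma~\ref{lem:charge}, the charges of the phase total at most $M/256+\nu/\lambda$. A successful phase contains $K$ complete epochs. Sum Lemma~\ref{lem:epoch} over the phase and use $1\le\beta\le\nu K$. Given the earlier history, the expected regret of the phase is at most
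\begin{equation}\label{eq:phase}
M\Big(202\nu+\frac1{256}-\frac{\Pr(\text{success})}{64}\Big)\le\frac M{128}\big(1-2\Pr(\text{success})\big).
\end{equation}

\paragraph{All phases.}
Let $M_0=K/\lambda_0$. Let $\mathsf S$ and $\mathsf F$ be the expected total sizes of the successful and the failed phases. Only the last phase can be of neither kind. The size doubles after each failure and is otherwise unchanged. So the size of a phase equals $M_0$ plus the sizes of all earlier failed phases. The expected total size of all phases is thus at most $\mathsf S+2\mathsf F+M_0$, and \eqref{eq:phase} gives
\begin{equation}\label{eq:all}
\E[\Reg_T(u)]\le3+\frac{2\mathsf F+M_0-\mathsf S}{128}.
\end{equation}

By Lemma~\ref{lem:charge}, a failed phase satisfies at least one of
\[
\text{(I)}\quad\sum_tb_t\ge\frac M{512},\qquad\qquad\text{(II)}\quad8\lambda m^2\sum_tv_t\ge\frac M{512},
\]
with sums over that phase.

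By Lemma~\ref{lem:charge} and \eqref{eq:totaltau}, the conditional expectation of $\sum_tb_t$ is at most $9\nu M$. So (I) has conditional probability at most $4608\nu\le1/20$.

Let $\mathcal V=\sum_{t=1}^Tv_t$. Since $\lambda=K/M$, condition (II) implies $M\le64m\sqrt{K\mathcal V}$. Successive failed phases double in size, so those satisfying (II) have total size at most $128m\sqrt{K\mathcal V}$. Therefore
\[
\mathsf F\le128m\sqrt{K\,\E\mathcal V}+\frac{\mathsf S+2\mathsf F+M_0}{20}.
\]
Rearranging gives $2\mathsf F\le384m\sqrt{K\,\E\mathcal V}+(\mathsf S+M_0)/9$. Then \eqref{eq:all} becomes
\begin{equation}\label{eq:master}
\E[\Reg_T(u)]\le3m\sqrt{K\,\E\mathcal V}+\frac{M_0}{64}+3 .
\end{equation}

\paragraph{The variation term.}
Let $g_t$ be the element of $\partial F_t(w_t)$ of least Euclidean norm, and let $g_t^+$ be the element of $\partial F_{t+1}(w_t)$ nearest to $g_t$. The support functions of these two subdifferentials are the directional derivatives of $F_t$ and $F_{t+1}$. By Lemma~\ref{lem:lc}(i), they differ by at most $\ell\,\Lip(f_{t+1}-f_t)$ on unit vectors. Hence
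\[
|g_t^+-g_t|\le\ell\,\Lip(f_{t+1}-f_t),
\]
and $\mathcal V\le V_T/\beta$ against any adversary. If the adversary is oblivious, $g_t^+-g_t$ is determined before $P_t$ is drawn, so $\E\mathcal V\le V_T/(m\beta)$.

Finally, $K=O(\beta)$ and $M_0=O(md^2K^2\ell)=O(m\,d^{7/2}\log^{3/2}T)$. Substituting into \eqref{eq:master} and undoing the normalization proves the theorem.\qed

\subsection{Proof of Corollary~\ref{cor:sea}}

Inequality \eqref{eq:master} holds for any choice of subgradients in \eqref{eq:vt}. Let $x\in\X$ be the point with local coordinates $w_t$, and take $g_t=\Sigma^{1/2}\nabla f_t(x)$ and $g_t^+=\Sigma^{1/2}\nabla f_{t+1}(x)$. Both $x$ and $\Sigma$ are determined by the rounds before $t$. They are therefore independent of $f_t$, $f_{t+1}$ and $P_t$. Lemma~\ref{lem:lc}(i) gives
\[
\E v_t\le\frac{3(\sigma_t^2+\sigma_{t+1}^2+\varsigma_{t+1}^2)}{m\beta}.
\]
Substitute this into \eqref{eq:master}.\qed

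\section{Omitted Proofs in Sections~\ref{sec:value} and~\ref{sec:games}}\label{app:value}

\subsection{Proof of Theorem~\ref{thm:value}}

Let $\Z=\{z=(\lambda,\lambda x):0<\lambda\le1/16,\ x\in\X\}$. This set is convex, and we regard $\Psi$ as a function of $z$. Put $\theta_t=(-\ip{g_t}{x_t},g_t)$, $\theta_0=0$ and $\delta_t=\theta_t-\theta_{t-1}$. Then
\[
\ip{\theta_t}z=-\lambda r_t(x),\qquad|\delta_t|^2\le8,\qquad|\ip{\delta_t}z|\le\tfrac14\quad(z\in\Z).
\]
Define
\[
H_t(z)=\Psi(z)+\sum_{s\le t}\big(\ip{\theta_s}z+\ip{\delta_s}z^2\big),\qquad Q_t=I+\sum_{s\le t}\delta_s\delta_s^\top .
\]
Rule \eqref{eq:lifted} says that $z_t=(\lambda_t,\lambda_tx_t)$ minimizes $H_{t-1}+\ip{\theta_{t-1}}\cdot$ over $\Z$. By Lemma~\ref{lem:barrier},
\begin{equation}\label{eq:strong}
\D_{H_t}(z,z')\ge(z-z')^\top Q_t(z-z')+\frac d4|x-x'|^2 .
\end{equation}
So $H_t$ is strictly convex. It tends to infinity as $\lambda\to0$, so all minimizers here exist and are unique. Let $\tilde z_t=(\tilde\lambda_t,\tilde\lambda_t\tilde x_t)$ minimize $H_t$.

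\paragraph{A potential inequality.}
We have $\nabla H_t(z_t)=\nabla H_{t-1}(z_t)+\theta_{t-1}+(1+2\ip{\delta_t}{z_t})\delta_t$. The optimality of $z_t$ and \eqref{eq:strong} give
\begin{align*}
H_t(\tilde z_t)&\ge H_t(z_t)-2|\ip{\delta_t}{\tilde z_t-z_t}|+\D_{H_t}(\tilde z_t,z_t)\\
&\ge H_t(z_t)-\delta_t^\top Q_t^{-1}\delta_t+\frac d4|\tilde x_t-x_t|^2 .
\end{align*}
Since $\ip{\theta_t}{z_t}=0$, we also have
\[
H_t(z_t)\ge H_{t-1}(z_t)\ge H_{t-1}(\tilde z_{t-1})+\frac d4|x_t-\tilde x_{t-1}|^2 .
\]
Next, $\delta_t^\top Q_t^{-1}\delta_t=1-\det Q_{t-1}/\det Q_t\le\log(\det Q_t/\det Q_{t-1})$. Let $S=\sum_{t=2}^T|x_t-x_{t-1}|^2$. Summing over $t$ and using $\Psi\ge0$,
\[
\min_\Z H_T\ge\frac d8S-(d+1)\log(1+8T).
\]
Evaluate $H_T$ at $(\lambda,\lambda u)$. For every $u\in\X$ and every $\lambda\in[1/(80T),1/16]$, we obtain
\begin{equation}\label{eq:rvu}
\lambda\sum_{t=1}^Tr_t(u)+\frac d8S\le\lambda^2\sum_{t=1}^T\big(r_t(u)-r_{t-1}(u)\big)^2+O(d\log T).
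\end{equation}

\paragraph{Movement.}
Take $\lambda=1/(16T)$ in \eqref{eq:rvu}. Since $|r_t(u)|\le2$, both sums contribute $O(1)$. Hence $S=O(\log T)$.

\paragraph{Regret.}
Write $r_t(u)=\varrho_t+B_t$ with $\varrho_t=f_t(x_t)-f_t(u)$. Convexity and Lipschitzness give $0\le B_t\le4$. For $t\ge2$,
\[
|\varrho_t-\varrho_{t-1}|\le\osc(f_t-f_{t-1})+|x_t-x_{t-1}|,\qquad(B_t-B_{t-1})^2\le4(B_t+B_{t-1}).
\]
It follows that
\[
\sum_{t=1}^T\big(r_t(u)-r_{t-1}(u)\big)^2\le4(1+U_T+S)+16\sum_{t=1}^TB_t .
\]
Since $16\lambda^2\le\lambda$, the terms $B_t$ on the right of \eqref{eq:rvu} are absorbed by those on the left. Thus
\[
\Reg_T(u)\le4\lambda(1+U_T+S)+\frac{O(d\log T)}\lambda .
\]
Choose $\lambda=\frac1{16}\min\big\{1,\sqrt{d\log T/(1+U_T+S)}\big\}$. This is admissible because $1+U_T+S\le21T$. Using $S=O(\log T)$ and undoing the normalization completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:games}}

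The losses $f_t=C_i(\cdot,x_t^{-i})$ of player $i$ satisfy $\osc(f_t-f_{t-1})\le2G|x_t^{-i}-x_{t-1}^{-i}|$. The movement bound of Theorem~\ref{thm:value} holds for each other player, whatever losses that player faces. So
\[
U_T\le4G^2\sum_{j\ne i}\sum_{t=2}^T|x_t^j-x_{t-1}^j|^2\le O(nG^2R^2\log T).
\]
The regret bound of Theorem~\ref{thm:value} gives the first claim. Against arbitrary opponents $U_T\le16G^2R^2T$, which gives the second claim when $T\ge d_i\log T$. Otherwise the trivial bound $2GRT$ suffices.\qed

\section{Technical Lemmas}\label{app:tech}

The first lemma collects standard facts. It applies to every density $p_k$ in Algorithm~\ref{alg:main}.

\begin{Lemma}\label{lem:lc}
Let $p\propto e^{-H}$ on $\X$, where $H$ is continuous and $\beta$-strongly convex with respect to $\|\cdot\|$. Let $\mu$ and $\Sigma$ be its mean and covariance, and let $y=\Sigma^{-1/2}(x-\mu)$.
\begin{enumerate}
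\item[(i)] For all $v\in\R^d$, $|\Sigma^{1/2}v|\le\ell\|v\|_*$ and $\|\Sigma^{1/2}v\|\le\ell|v|$, where $\ell=\beta^{-1/2}$.
\item[(ii)] The set $\Sigma^{-1/2}(\X-\mu)$ contains the Euclidean ball of radius $1/e$.
\item[(iii)] For $|v|\le1/2$, $\E_pe^{\ip vy}\le e^{6|v|^2}$. For $|\theta|=1$, $\alpha>0$ and $\xi\in\R$, $\E_pe^{-2\alpha|\ip\theta y-\xi|}\le1/\alpha$.
\item[(iv)] For every distribution $q$ and every $v\in\R^d$, $\E_q|\ip vy|\le2|v|(\KL(q\|p)+2)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) We follow the argument of \citet{bobkov}. Strong convexity gives
\[
\tfrac12\big(\ip vx-H(x)\big)+\tfrac12\big(-\ip v{x'}-H(x')\big)\le-H\Big(\frac{x+x'}2\Big)+\frac{\|v\|_*^2}{2\beta}.
\]
By the Pr\'ekopa--Leindler inequality, $\E_pe^{\ip vx}\,\E_pe^{-\ip vx}\le e^{\|v\|_*^2/\beta}$. Comparing second-order terms at $v=0$ gives $v^\top\Sigma v\le\|v\|_*^2/\beta$. The other inequality follows by duality.

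For the remaining parts, fix a unit vector $\theta$. Under $p$, the variable $Y=\ip\theta y$ is log-concave with mean $0$ and variance $1$. By \citet[Lemmas 5.4, 5.5 and 5.7]{lv}, $\Pr(Y\ge0)\ge1/e$, the density of $Y$ is at most $1$, and $\Pr(|Y|>t)\le e^{1-t}$ for all $t\ge0$.

(ii) The first two facts show that the support of $Y$ reaches $1/e$. Since this holds in every direction, convexity gives the claim.

(iii) The tail bound gives $\E|Y|^k\le e\,k!$. For $0\le a\le1/2$, we get $\E e^{aY}\le1+e\sum_{k\ge2}a^k\le e^{6a^2}$. The second claim follows from the density bound.

(iv) The tail bound gives $\E_pe^{|Y|/2}\le1+e\le e^2$. The variational formula for relative entropy then yields $\E_q|Y|/2\le\KL(q\|p)+2$.
\end{proof}

\begin{Lemma}\label{lem:barrier}
For $z=(\lambda,\lambda x)$ with $\lambda>0$, let $h(z)=-4\log\lambda+|x|^2/2$. If $|x|,|x'|\le1$ and $z'=(\lambda',\lambda'x')$, then $\D_h(z,z')\ge|x-x'|^2/4$.
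\end{Lemma}

\begin{proof}
Let $r=\lambda/\lambda'$. The derivative of the map $z\mapsto x$ at $z'$, in the direction $z-z'$, is $r(x-x')$. Hence
\[
\D_h(z,z')=4(r-1-\log r)+\tfrac12|x-x'|^2-(r-1)\ip{x'}{x-x'}.
\]
Put $a=|r-1|$ and $t=|x-x'|\le2$. It suffices to show that $4(r-1-\log r)\ge at-t^2/4$.

If $r\le2$, the left side is at least $a^2$, and $a^2\ge at-t^2/4$. If $r\ge2$, the left side is at least $2a-1$, because it exceeds $1$ at $r=2$ and has slope at least $2$ afterwards. In this case $a\ge1$, so $2a-1$ is the maximum of $at-t^2/4$ over $t\in[0,2]$.
\end{proof}

\end{document}
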